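# Hardness of Scheduling with Non-Uniform Communication Delays, and a Spreading Relaxation for Scheduling without Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Assuming the Exponential Time Hypothesis, we show that no polynomial-time algorithm approximates the makespan of $n$ precedence-constrained jobs with non-uniform communication delays within a factor $n^{o(1)}$. This holds for unit jobs, unlimited identical machines and three delay values. Assuming only P ≠ NP, we exclude the factor $2^{\log^{1-\epsilon}n}$ for every $\epsilon>0$. The previous hardness factor was below $\log n$. In contrast, we round a spreading relaxation to obtain a randomized $O(\log^4 n)$ approximation when there are no delays, even on unrelated machines.

## 1 Introduction

Let the $n$ vertices of a directed acyclic graph be *jobs*. A *schedule* gives each job a machine and an uninterrupted time interval. Intervals on one machine are disjoint, and for every arc $(u,v)$, job $u$ finishes before $v$ starts. The *makespan* is the time at which the last job finishes. We study its minimization in two settings:

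1. *Non-uniform communication delays*: the machines are identical, and each arc $(u,v)$ has a delay $c_{uv}\ge 0$. If $u$ and $v$ run on different machines, the arc is *cut*, and $v$ must start at least $c_{uv}$ after $u$ finishes.

2. *Unrelated machines*: there are no delays, and job $j$ takes time $p_{ij}\in\{1,2,\dots,\infty\}$ on machine $i$.

Both are vertex-ordering problems. Blum, Konjevod, Ravi and Vempala [3] approached minimum bandwidth by forcing the vertices to spread out in a convex relaxation and then projecting them to a random line. We ask how far that approach extends to schedules.

Our main result is that the first problem is beyond its reach, and beyond that of every other efficient method. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm has ratio $n^{o(1)}$, and an algorithm running in time $O(n^a)$ cannot have ratio $n^{\epsilon_0/\log a}$, for an absolute constant $\epsilon_0>0$. Unless P = NP, no polynomial-time algorithm has ratio $2^{\log^{1-\epsilon}n}$. The hard instances have unit jobs and unlimited machines. Their delays can be taken from $\{0,c,\infty\}$, where $c$ depends on the instance. For unit jobs a ratio of $O(\sqrt n)$ is easy, so under ETH the attainable ratios are polynomial.

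For the second problem the approach succeeds, and gives a randomized $O(\log^4 n)$ approximation. This also covers the first problem on unlimited machines when all delays lie in $\{0,\infty\}$. The single intermediate value $c$ therefore accounts for the hardness.

Communication delays were introduced by Rayward-Smith [23] and by Papadimitriou and Yannakakis [22]. Their approximability is one of the ten open problems of Schuurman and Woeginger [24]. When all delays are equal, polylogarithmic ratios are known [5, 17]. For non-uniform delays, Davies et al. [4] proved hardness within $(\log n)^{1-\epsilon}$, assuming NP has no zero-error quasipolynomial-time algorithms. They left open whether a polylogarithmic ratio is possible.

Their proof goes through *unique-machine precedence scheduling* (UMPS), the case of the second problem in which each job can use only one machine. Guruswami, Ren and Tang [11] have since proved hardness for UMPS with unit jobs. Conjecture 2 of [4] asserts that UMPS is NP-hard to approximate within a polynomial factor, which would carry over to delays. Our algorithm refutes that conjecture unless NP ⊆ BPP, so our lower bound has to take another route. The polylogarithmic ratio of Kumar et al. [15] for unrelated machines requires the precedence graph to be a forest.

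## 2 The Reduction

We pass through monotone formulas, built from AND and OR gates without negations. The *size* of a formula is its number of leaves. Its variables will be partitioned into *groups*. The *width* of a truth assignment is the largest number of true variables in one group.

### 2.1 From formulas to schedules

If many arcs lie in parallel between two synchronization jobs, cutting all of them takes no longer than cutting one. Such a bundle of arcs acts as a Boolean variable that is paid for once. The same sharing of costs makes the minimum label cut problem hard [26]. To tie jobs to a common machine we use dummy jobs with large delays, as in [4].

**Lemma 1** *Let $\Phi$ be a monotone formula of size $S$ with grouped variables, and let $w,K$ be positive integers. In time polynomial in $S,w,K$ one can construct an integer $c$ and an instance with at most $12K^2wS$ unit jobs, unlimited machines and delays in $\{0,c,Kwc\}$, such that:*

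*(i) If $\Phi$ has a satisfying assignment of width at most $w$, some schedule has makespan at most $3wc$.*

*(ii) From any schedule of makespan less than $Kwc$ one can compute a satisfying assignment of width less than $Kw$.*

*Both statements remain true if the delay $Kwc$ is replaced by $\infty$.*

**Proof.** Discard variables that do not occur in $\Phi$, and then empty groups. Turn $\Phi$ into an undirected network with two terminals. A leaf becomes an edge labelled by its variable, an OR becomes a series composition, and an AND becomes a parallel composition. By induction, an assignment satisfies $\Phi$ exactly when deleting the edges with true labels separates the terminals.

Take $K$ copies of this network, with the same labels, and identify their first terminals to one node $a$. Call the other terminals $b_1,\dots,b_K$. We create the following jobs and arcs.

- Each node $x$ gives an *anchor* job $A_x$.
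- Each edge $e=xy$ gives two jobs $e^-,e^+$. The arcs $(A_x,e^-)$ and $(A_y,e^+)$ have delay $Kwc$. The arc $(e^-,e^+)$ has delay $c$.
- Each group, with variables $z_1,\dots,z_g$, gives a directed path of *hub* jobs $h_0,\dots,h_g$. For every edge $e$ labelled $z_t$ we add the arcs $(h_{t-1},e^-)$ and $(e^+,h_t)$. All these arcs have delay 0.
- Each $b_i$ gives $wc$ *ballast* jobs, each with an arc of delay $Kwc$ from $A_{b_i}$.

Here $c$ is the number of jobs other than ballast. Thus $c\le (KS+1)+2KS+2S\le 6KS$, and there are $c+Kwc\le 12K^2wS$ jobs in all.

(i) Delete the edges with true labels, and give each remaining component of the network a machine. Place each anchor, and the heads of the arcs leaving it, on the machine of its component. Place the hubs on one more machine. No arc of delay $Kwc$ is cut, and $(e^-,e^+)$ is cut only if the label of $e$ is true.

The arcs of delay $c$ on a directed path carry distinct labels from a single group. So if $d(j)$ is the largest number of cut arcs of delay $c$ on a path ending at $j$, then $d(j)\le w$.

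Number the jobs other than ballast $0,\dots,c-1$ in topological order, and start job $j$ at time $j+c\,d(j)$. These times are distinct integers and respect all arcs and delays. These jobs finish by time $(w+1)c$. The nodes $b_i$ lie in different components, so all the ballast can be run in $wc$ further steps. The makespan is at most $(2w+1)c\le 3wc$.

(ii) Such a schedule cuts no arc of delay $Kwc$. Make a variable true if $(e^-,e^+)$ is cut for some edge $e$ with that label. If a group has $t$ true variables, a directed path through its hubs contains $t$ cut arcs of delay $c$. Hence $t<Kw$.

Suppose this assignment does not satisfy $\Phi$. Then every $b_i$ is joined to $a$ by a path of edges with false labels. For each such edge $e=xy$, the jobs $A_x,e^-,e^+,A_y$ share a machine. All $Kwc$ ballast jobs are then on one machine, which contradicts the bound on the makespan. □

### 2.2 From cliques to formulas

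We now need formulas whose minimum width is hard to estimate within a power of their size. The idea is to commit to a clique with a hash tree and open two vertices at a time, as in the constructions of Merkle [20] and Kilian [13]. No cryptographic assumption is needed. An assignment of small width offers few values at each node of the tree, so some choice of hash functions has no collisions on them.

Hashing was used for the hardness of monotone circuits by Marx [18]. Assignments that offer short lists of values are studied in [2, 10].

Fix a power of two $\ell\ge2$ and let $k=2^\ell$. The notation $O_k$ and $\Theta_k$ hides factors that depend only on $k$.

**Lemma 2** *Given a graph $G$ on $\nu$ vertices, with $\nu$ large in terms of $k$, one can compute a monotone formula $\Phi$ of size $O_k(\nu^6)$ with grouped variables, and an integer $K=\Theta_k(\nu^{1/(4\ell)})$, such that:*

*(i) If $G$ has a $k$-clique, $\Phi$ has a satisfying assignment of width 1.*

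*(ii) If $\Phi$ has a satisfying assignment of width at most $K$, then $G$ has a $k$-clique.*

*The running time is $O_k(\nu^{C})$ for an absolute constant $C$.*

**Proof.** Let $q$ be the least power of two with $q^\ell\ge\nu$, so that $q^\ell\le k\nu$. Let $\mathbb F$ be the field with $q$ elements, and give the vertices of $G$ distinct codes in $\mathbb F^\ell$. Put $K=\lfloor (q/(2k\ell))^{1/4}\rfloor$.

Take a complete binary tree with $k\ell$ leaves. The leaves have height 0, and the root has height $d=\ell+\log_2\ell\le2\ell$. Divide the leaves, from left to right, into $k$ *blocks* of size $\ell$. Each block is the leaf set of a subtree whose root has depth $\ell$.

For each node $v$ of height $h$ and each $(r_1,\dots,r_h)\in\mathbb F^h$, create a group of $q$ variables, one for each $\alpha\in\mathbb F$. For $r\in\mathbb F^d$, let $[v,r,\alpha]$ denote the variable given by $v$, the first $h$ coordinates of $r$, and $\alpha$.

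For $1\le i<j\le k$, let $U_{ij}$ be the smallest set of nodes that contains blocks $i$ and $j$ and is closed under taking parents and siblings. It is a full binary tree with at most $4\ell$ leaves, and so has fewer than $8\ell$ nodes. An *$r$-opening* of $(i,j)$ is a map $\omega:U_{ij}\to\mathbb F$ with two properties. First, its values on blocks $i$ and $j$ are the codes of two adjacent vertices of $G$. Second,

$$\omega(v)=\omega(v')+r_h\,\omega(v'') \tag{1}$$

whenever $v$ has height $h$ and its left and right children $v',v''$ are in $U_{ij}$. Define

$$\Phi=\bigwedge_{r\in\mathbb F^d}\ \bigvee_{\alpha\in\mathbb F}\ \bigwedge_{i<j}\ \bigvee_{\omega}\ \bigwedge_{v\in U_{ij}}[v,r,\omega(v)],$$

where $\omega$ ranges over the $r$-openings of $(i,j)$ with value $\alpha$ at the root. Empty disjunctions are false and are simplified away.

An opening is determined by its values on the leaves of $U_{ij}$. For each $r,i,j$ there are thus at most $q^{4\ell}$ openings, over all $\alpha$ together. The size of $\Phi$ is at most $q^{2\ell}\cdot k^2\cdot q^{4\ell}\cdot8\ell=O_k(\nu^6)$, and it can be written down by direct enumeration.

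(i) Write the codes of the clique on the $k$ blocks, and label the other nodes by (1). The label of a node of height $h$ depends only on $r_1,\dots,r_h$. This selects one variable in each group, and making these variables true satisfies $\Phi$.

(ii) Call the set of values whose variables are true the *list* of a group. We choose $r_1,\dots,r_d$ in turn. Once $r_1,\dots,r_{h-1}$ are fixed, the children of each node $v$ of height $h$ have definite lists $L',L''$, each of size at most $K$. Two distinct pairs in $L'\times L''$ have the same image under

$$(\alpha',\alpha'')\mapsto\alpha'+\rho\,\alpha''$$

for at most one $\rho\in\mathbb F$. Over all nodes of height $h$, this excludes at most $k\ell K^4<q$ values of $\rho$. Let $r_h$ be any other value.

Consider the conjunct of $\Phi$ for this $r$. It supplies one root value $\alpha$ and, for every pair $i<j$, an opening with root value $\alpha$ whose values all lie in the lists.

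Any two of these openings agree wherever both are defined. Indeed, they agree at the root. If they agree at $v$ and both are defined on the children of $v$, then (1) and the choice of $r_h$ force them to agree on both children. So each block receives a single vertex of $G$, and these $k$ vertices are pairwise adjacent. □

### 2.3 The lower bound

The *clique hypothesis* states that there is no constant $C$ such that, for every fixed $k$, the $k$-clique problem can be solved in time $O(\nu^C)$. It is a form of the assumption FPT ≠ W[1].

It also follows from ETH. Under ETH there is a $\delta>0$ such that 3-colouring $N$-vertex graphs has no $O(3^{\delta N})$-time algorithm [12]. Split the vertices into $k$ equal parts, and join the compatible proper colourings of different parts. This gives a $k$-clique instance with $O_k(3^{N/k})$ vertices. Hence, for every large fixed $k$, the $k$-clique problem has no $O(\nu^{\delta k})$-time algorithm.

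We use one further published result.

**Fact 1** (Dinur and Safra [6]) *For every $\epsilon>0$, it is NP-hard to approximate the least number of true variables that satisfies a monotone formula of size $S$ within a factor $2^{\log^{1-\epsilon}S}$.*

**Theorem 1** *Consider makespan minimization with communication delays for $n$ unit jobs on unlimited identical machines, with three delay values in each instance.*

*(a) Under the clique hypothesis, no polynomial-time algorithm has ratio $n^{o(1)}$.*

*(b) Under ETH, there is an $\epsilon_0>0$ such that, for every $a\ge2$, no algorithm with running time $O(n^a)$ has ratio $n^{\epsilon_0/\log a}$.*

*(c) Unless P = NP, no polynomial-time algorithm has ratio $2^{\log^{1-\epsilon}n}$, for any fixed $\epsilon\in(0,1)$.*

**Proof.** Fix $\ell$ and $k=2^\ell$ as above. Suppose an algorithm runs in time $O(n^a)$ and has ratio at most $n^{1/(30\ell)}$ for all large $n$.

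Given $G$, apply Lemma 2. If $\Phi$ simplifies to false, there is no $k$-clique. Otherwise apply Lemma 1 with $w=1$. For large $\nu$ the number of jobs satisfies $K\le n\le\nu^7$. The ratio is then at most $\nu^{7/(30\ell)}$, which is less than $K/3$ because $7/30<1/4$. So the algorithm returns a makespan below $Kc$ if and only if $G$ has a $k$-clique. This decides $k$-clique in time $O_k(\nu^{C'a})$, where $C'$ is an absolute constant.

For (a), a ratio of $n^{o(1)}$ meets the supposition for every $\ell$. Other clique sizes reduce to those of the form $2^\ell$ by adding universal vertices. This contradicts the clique hypothesis.

For (b), take the least power of two $\ell$ for which $k=2^\ell$ is large enough and $\delta k>C'a$. Then $\ell=O(\log a)$.

For (c), take a formula as in Fact 1 and put all its variables in one group. Let $K=\lfloor 2^{\log^{1-\epsilon/2}S}\rfloor$, and run the algorithm on the instances of Lemma 1 for $w=1,\dots,S$. Since $n\le12S^4$, its ratio is below $K/3$ for large $S$. When $w$ is the optimum, Lemma 1 recovers a satisfying assignment with fewer than $Kw$ true variables. By Fact 1 this implies P = NP. □

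The same proof applies to randomized algorithms under the randomized forms of the hypotheses. It also applies when the number of machines is part of the input.

## 3 The Spreading Relaxation

We turn to unrelated machines without delays. The bandwidth relaxation of [3] expresses the fact that only $O(r)$ vertices lie within distance $r$ of a given vertex. Our counterpart is that a machine does only $O(r)$ work within time $r$ of a given job. We impose it on a general metric, as in the spreading metrics of Even et al. [7].

Omit all pairs with $p_{ij}=\infty$. The variables are nonnegative and have the following intended meanings:

- $x_{ij}$ indicates that job $j$ runs on machine $i$.
- $s_j$ is the start time of $j$.
- $D(u,v)$ is $|s_u-s_v|$.
- $y_i(z,j)$ is $x_{ij}D(z,j)$.

Write $P_j=\sum_ip_{ij}x_{ij}$ and $t_+=\max(t,0)$. We minimize $T$ subject to

$$\sum_i x_{ij}=1,\qquad s_j+P_j\le T\qquad\forall j \tag{2}$$

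$$D\text{ is a pseudometric on the jobs, bounded by }T \tag{3}$$

$$s_v-s_u\ge P_u,\qquad s_v-s_u\ge D(u,v)\qquad\forall\text{ arcs }(u,v) \tag{4}$$

$$\sum_i y_i(z,j)=D(z,j)\qquad\forall z,j \tag{5}$$

$$\sum_{j:\,p_{ij}\le r}p_{ij}\Big(x_{ij}-\frac{y_i(z,j)}{r}\Big)_+\le3r\qquad\forall i,z\text{ and all powers of two }r. \tag{6}$$

A schedule of makespan $T$ clearly satisfies (2)–(5). The jobs that contribute to (6) run on machine $i$ inside the interval $(s_z-r,\,s_z+2r)$, so (6) holds as well.

Constraint (6) is vacuous for $r<1$ and automatic for $r\ge\sum_{i,j}p_{ij}$. With auxiliary variables for the positive parts, we have a linear program of polynomial size.

From now on we fix an optimal solution. Its value $T$ is at most the minimum makespan. We write $B(u,r)$ for the closed ball in $D$, and assume that $n$ is large.

## 4 The Algorithm

Let $\theta=\lceil\log_2n\rceil$ and $\lambda_a=\theta^aT/(4n)$ for $a=0,1,\dots$ A processing time $p$ is *tiny* if $p\le T/n$. It is in *class $a$* if $4\lambda_a<p\le4\theta\lambda_a$.

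1. Solve the relaxation.
2. Assign each job $j$ independently to one of its *admissible* machines (Section 5.1), with probability proportional to $x_{ij}$. Admissible machines satisfy $p_{ij}\le4P_j$.
3. Independently draw the random 1-Lipschitz function $g$ of Lemma 3. Set $t_j=2s_j+g(j)$.
4. For each class $a$ and each interval $[b\lambda_a,(b+1)\lambda_a)$ with $b$ an integer, form a *batch* of the class-$a$ jobs whose $t_j$ lies in the interval. Its *key* is the right endpoint. Each tiny job $j$ is a batch by itself, with key $t_j$.
5. Run the batches one after another in order of their keys. Within a batch, each machine runs its jobs consecutively.

### 4.1 Overview of the analysis

The schedule is always feasible. Let $(u,v)$ be an arc, and let $p$ be the processing time that $u$ receives. By (4),

$$t_v-t_u\ge2(s_v-s_u)-D(u,v)\ge P_u\ge p/4.$$

The key of $u$ is less than $t_u+p/4$, and the key of $v$ is at least $t_v$. So the batch of $u$ comes strictly earlier.

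What has to be bounded is the work that one machine receives in one batch. The function $g$ plays the part of the random projection in [3]. Given its values on some jobs, its value on another job remains uncertain in proportion to the distance from them. Constraint (6) says that most of the work on a machine is far apart. As in Feige's analysis of bandwidth [9], we combine these facts through a moment of order $\log n$.

## 5 Approximation Guarantees

We begin with the random function. It combines random shifts [21] with weights based on the local growth of balls, an idea from [1, 8, 14].

**Lemma 3** *There are a number $h=\Theta(\log n)$, with $h\ge4\theta$, and an efficiently samplable random function $g$ from the jobs to $[0,T]$ with the following properties. Always $|g(x)-g(y)|\le D(x,y)$. For every job $x$, nonempty set of jobs $Y$ and interval $I$ of length $\lambda\ge T/(4n)$,*

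$$\Pr\big[g(x)\in I\ \big|\ g|_Y\big]\le\frac{h\lambda}{D(x,Y)}.$$

**Proof.** Use the scales $R=T,T/2,\dots,T/2^A$, where $A=\lceil\log_2(4n)\rceil$. For each scale $R$ and job $z$, draw an independent Gumbel variable $G_{R,z}$, with distribution function $\exp(-e^{-t})$. Its density is at most $1/e$. Multiplying distribution functions shows that a maximum of independent shifted Gumbel variables is again a shifted Gumbel variable.

Let $F(x,\sigma)=\ln|B(x,\sigma)|$. At scale $R$, put

$$a(x)=2+\frac1R\int_{3R}^{4R}F(x,\sigma)\,d\sigma,\qquad b(x)=-1+\frac1R\int_R^{2R}F(x,\sigma)\,d\sigma,$$

and $\gamma(x)=a(x)-b(x)$. Define

$$f_R(x)=R\,\max_z\Big(\min\{G_{R,z}-a(x),\,0\}+\gamma(x)\big(3-D(x,z)/R\big)_+\Big)_+.$$

Then $0\le f_R(x)\le3R(3+\ln n)$, and $f_R(x)$ depends only on the variables $G_{R,z}$ with $D(x,z)<3R$. Set

$$H=44\ln n+3(A+1)+36,\qquad g=\frac1H\sum_Rf_R,\qquad h=12H.$$

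The bound on $f_R$ gives $0\le g\le T$.

*The Lipschitz bound.* Let $\delta=D(x,y)$ and $\Delta_R=F(x,8R)-F(x,R/2)$. By telescoping, $\sum_R\Delta_R\le4\ln n$.

Suppose $R\ge2\delta$. Since $F(x,\sigma-\delta)\le F(y,\sigma)\le F(x,\sigma+\delta)$, both $|a(x)-a(y)|$ and $|b(x)-b(y)|$ are at most $\delta\Delta_R/R$. Also $\gamma(x)\le3+\Delta_R$. Therefore

$$|f_R(x)-f_R(y)|\le R|a(x)-a(y)|+3R|\gamma(x)-\gamma(y)|+\gamma(x)\delta\le(8\Delta_R+3)\delta.$$

The scales $R<2\delta$ sum to at most $4\delta$, so together they contribute at most $12\delta(3+\ln n)$. The total over all scales is at most $H\delta$.

*One point.* Call scale $R$ *good* for $x$ if two conditions hold: $G_{R,z}\le a(x)$ whenever $D(x,z)<3R$, and $G_{R,z}>b(x)$ for some $z\in B(x,2R)$. We have $a(x)\ge2+F(x,3R)$ and $b(x)\le F(x,2R)-1$. So a scale fails to be good with probability at most $e^{-2}+e^{-e}<1/4$. At a good scale,

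$$f_R(x)=R\max_{z:\,D(x,z)<3R}\Big(G_{R,z}-a(x)+\gamma(x)\big(3-D(x,z)/R\big)\Big).$$

The right side, viewed without conditioning, has density at most $1/(eR)$.

Let $Q_R$ be the supremum, over intervals of length $H\lambda$, of the probability that $\sum_{R'\le R}f_{R'}(x)$ lies in the interval. If scale $R$ is good we use the density bound. If it is not, we use the smaller scales, which are independent of it. This gives

$$Q_R\le\frac{H\lambda}{eR}+\frac14\,Q_{R/2}.$$

At the smallest scale $Q_R\le1\le H\lambda/R$. Since $1/e+1/2<1$, induction gives $Q_R\le H\lambda/R$ at every scale.

*Conditioning.* If $D(x,Y)$ is less than six times the smallest scale, the claimed bound exceeds 1. Otherwise let $R$ be the largest scale with $6R\le D(x,Y)$, so that $12R>D(x,Y)$. The variables $G_{R',z}$ with $R'\le R$ and $D(x,z)<3R'$ have no effect on $g|_Y$. Condition on all the other variables. This fixes $g|_Y$ and the terms of $g(x)$ above scale $R$. The conditional probability that $g(x)\in I$ is then at most $Q_R\le h\lambda/D(x,Y)$. □

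Next we bound the probability that many jobs land in one interval. The passage from nearest-neighbour distances to a path follows Feige [9]. Given $\lambda$, write

$$\varphi(u,v)=\frac{h\lambda}{\max\{h\lambda,\,D(u,v)\}}.$$

**Lemma 4** *Let $I$ be an interval of length $\lambda\ge T/(4n)$. Every set $S$ of $k$ jobs has an ordering $u_1,\dots,u_k$ such that*

$$\Pr[t_j\in I\text{ for all }j\in S]\le2^{k-1}\prod_{b=1}^{k-1}\varphi(u_b,u_{b+1}).$$

**Proof.** For distinct jobs let $D'=\max\{h\lambda,D\}$. This is a metric. List $S$ as $v_1,\dots,v_k$, always taking next a job that is farthest in $D'$ from those already listed. Let $\delta_b$ be the distance from $v_b$ to the earlier jobs. These distances do not increase, so any two of $v_1,\dots,v_{b-1}$ are at distance at least $\delta_b$.

The event $t_j\in I$ says that $g(j)\in I-2s_j$. By Lemma 3, the probability in question is at most $\prod_{b\ge2}(h\lambda/\delta_b)$.

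Build a path by inserting each $v_b$ just after its nearest earlier job $u$. If $u$ was last on the path, the product of the edge lengths is multiplied by $\delta_b$. Otherwise an edge $uu'$ is replaced by edges of lengths $\delta_b$ and $D'(v_b,u')\le\delta_b+D'(u,u')\le2D'(u,u')$. The final product of edge lengths is thus at most $2^{k-1}\prod_{b\ge2}\delta_b$. This path is the required ordering. □

### 5.1 Choosing machines

Constraint (6) concerns the distances from $j$ given that $j$ runs on machine $i$, and these may be much larger than $D$. We discard the machines for which this happens, by filtering in the manner of Lin and Vitter [16].

Let $\mathcal R$ be the set of powers of two in $[T/n,\,2hT]$. For $r\in\mathcal R$, define a probability distribution on the jobs by

$$\pi_{j,r}(z)=\frac{e^{-D(j,z)/r}}{Z(j,r)},\qquad Z(j,r)=\sum_ze^{-D(j,z)/r}.$$

For $x_{ij}>0$, put

$$\kappa_r(i,j)=1+\frac1{r\,x_{ij}}\sum_z\pi_{j,r}(z)\,y_i(z,j).$$

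Let $\Gamma=|\mathcal R|+2\ln n=O(\log n)$. Machine $i$ is *admissible* for $j$ if $x_{ij}>0$, $p_{ij}\le4P_j$ and $\sum_{r\in\mathcal R}\kappa_r(i,j)\le4\Gamma$.

**Lemma 5** *For every job $j$, the sum of $x_{ij}$ over its admissible machines is at least $1/2$.*

**Proof.** By (5) and Jensen's inequality,

$$\sum_{i:\,x_{ij}>0}x_{ij}\kappa_r(i,j)\le1+\sum_z\pi_{j,r}(z)\frac{D(j,z)}r\le1+2\ln\frac{Z(j,2r)}{Z(j,r)}.$$

Since $1\le Z\le n$, the sum of this over $r\in\mathcal R$ is at most $\Gamma$. By Markov's inequality, each of the last two conditions for admissibility removes mass at most $1/4$. □

**Lemma 6** *Fix a machine $i$, a job $u$ and $r\in\mathcal R$. Let $J$ be the set of jobs $j\in B(u,r)$ for which $i$ is admissible and $p_{ij}\le r$. Then*

$$\sum_{j\in J}\frac{p_{ij}x_{ij}}{\kappa_r(i,j)}=O(r\log\Gamma).$$

**Proof.** Let $\kappa\ge1$ be a power of two, and let $J_\kappa$ consist of the jobs in $J$ with $\kappa/2<\kappa_r(i,j)\le\kappa$. Since $D(u,j)\le r$, we have $\pi_{u,r}\le e^2\pi_{j,r}$. So for $j\in J_\kappa$,

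$$\sum_z\pi_{u,r}(z)\,y_i(z,j)\le8\kappa r\,x_{ij}.$$

Take (6) with radius $16\kappa r$. Keep only the terms in $J_\kappa$, drop the positive parts, and average over $z$ with weights $\pi_{u,r}(z)$. This gives

$$\frac12\sum_{j\in J_\kappa}p_{ij}x_{ij}\le48\kappa r.$$

Each $J_\kappa$ therefore contributes at most $192r$ to the sum in the lemma. By admissibility, only $O(\log\Gamma)$ of these sets are nonempty. □

### 5.2 Makespan

Fix a machine $i$ and a class $a$, and write $\lambda=\lambda_a$. Admissible processing times are at most $4T$, so we may assume $\lambda<T$.

Let $V$ be the set of jobs $j$ for which $i$ is admissible and $p_{ij}$ is in class $a$. For $j\in V$, let $w_j$ be $p_{ij}$ times the probability that $j$ is assigned to $i$. By Lemma 5, $w_j\le2p_{ij}x_{ij}$. Put $W_{i,a}=\sum_{j\in V}w_j$.

**Lemma 7** *There is a number $\beta=O(\log^2n\log\log n)$ with the following property. Let $X$ be the work that machine $i$ receives in a given batch of class $a$. Then for every integer $k\ge1$,*

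$$\Pr[X\ge8k\beta\lambda]\le2^{-k}\,W_{i,a}/\lambda.$$

**Proof.** Consider the symmetric nonnegative matrix $M_{uv}=\sqrt{w_uw_v}\,\varphi(u,v)$, indexed by $V$. We first bound its norm. Rounding $\max\{h\lambda,D(u,v)\}$ up to a power of two gives

$$\varphi(u,v)\le\sum_{r\in\mathcal R,\ r\ge h\lambda}\frac{2h\lambda}r\,\mathbf 1[D(u,v)\le r].$$

For these $r$, every $j\in V$ has $p_{ij}\le4\theta\lambda\le r$, so Lemma 6 applies. Write $\kappa_r(u)$ for $\kappa_r(i,u)$. For any nonnegative vector $\xi$,

$$2\xi_u\xi_v\sqrt{w_uw_v}\le\xi_u^2\,w_v\frac{\kappa_r(u)}{\kappa_r(v)}+\xi_v^2\,w_u\frac{\kappa_r(v)}{\kappa_r(u)}.$$

Hence, by Lemma 6 and admissibility,

$$\xi^{\mathsf T}M\xi\le\sum_u\xi_u^2\sum_r\frac{2h\lambda}r\,\kappa_r(u)\sum_{v\in V\cap B(u,r)}\frac{w_v}{\kappa_r(v)}=O(h\lambda\Gamma\log\Gamma)\,\|\xi\|^2.$$

So $\|M\|\le\beta\lambda$ for some $\beta=O(h\Gamma\log\Gamma)$. We take $\beta\ge4\theta$, so that also $p_{ij}\le\beta\lambda$ on $V$.

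Let $E$ be the sum of $\prod_{j\in S}p_{ij}$ over all $k$-element sets $S$ of jobs that machine $i$ receives in the batch. The assignments are independent of each other and of $g$. Apply Lemma 4, and extend the sum from one ordering of each set to all sequences of length $k$:

$$\mathbf E[E]\le2^{k-1}\sqrt w^{\,\mathsf T}M^{k-1}\sqrt w\le2^{k-1}W_{i,a}(\beta\lambda)^{k-1}.$$

If $X\ge8k\beta\lambda$, then removing fewer than $k$ jobs leaves work at least $4k\beta\lambda$. Choosing $k$ distinct jobs one at a time, we get $k!\,E\ge(4k\beta\lambda)^k$, and so $E\ge(4\beta\lambda)^k$. Markov's inequality completes the proof. □

**Theorem 2** *For unrelated machines with arbitrary precedence constraints and no communication delays, the algorithm runs in polynomial time. With probability $1-O(1/n)$, its makespan is $O(\log^4n)$ times the optimum.*

**Proof.** All $t_j$ lie in $[0,3T]$, so class $a$ has at most $4T/\lambda_a\le16n$ batches. Also $\sum_{i,a}W_{i,a}\le4nT$ and $\lambda_a\ge T/(4n)$. Take $k=\lceil4\log_2n\rceil+8$. The probability that the bound of Lemma 7 is exceeded for some machine and batch is at most $2^{-k}\cdot16n\cdot16n^2\le1/n$.

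If it is never exceeded, the batches of one class take total time at most

$$(4T/\lambda_a)\cdot8k\beta\lambda_a=O(T\log^3n\log\log n).$$

There are $O(\log n/\log\log n)$ classes, and the tiny jobs take time at most $T$. This proves the bound on the makespan.

Finite precision is enough. Compute $\tilde g$ within $T/(4n)$ of $g$, and use $x\mapsto\min_y(\tilde g(y)+D(x,y))$ in its place. This function is exactly 1-Lipschitz and is still within $T/(4n)$ of $g$. Each batch of a class is then contained in three batches of the exact algorithm. Similarly, computing $\sum_r\kappa_r(i,j)$ from below, within a factor of two, changes only constants. □

**Corollary 1** *On unlimited identical machines with all delays in $\{0,\infty\}$, the makespan has a randomized polynomial-time $O(\log^4n)$ approximation.*

**Proof.** Each weakly connected component of the arcs of delay $\infty$ must stay on one machine. All other arcs can be cut for free, so it is optimal to give each component its own machine. The result is an instance of UMPS, to which Theorem 2 applies. □

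## 6 How good are the bounds?

Theorem 2 covers job shop scheduling. That problem cannot be approximated in polynomial time within $(\log n)^{1-\epsilon}$ unless NP has zero-error quasipolynomial-time algorithms [19]. Under this assumption, only the exponent of the logarithm is left to determine.

For unit jobs, the following simple observation complements Theorem 1.

**Lemma 8** *For unit jobs on $m$ identical machines with arbitrary delays, a ratio of $3\sqrt n$ can be achieved in polynomial time.*

**Proof.** Let $T$ be the optimum. If $T\ge\sqrt n$, run all jobs on one machine.

Otherwise, consider the weakly connected components of the arcs with delay at least $T$. An optimal schedule keeps each component on one machine, so each has at most $T$ jobs. Since $n\le mT$, a greedy assignment of components gives every machine at most $2T$ jobs.

Divide the graph into levels by depth. There are at most $T$ levels. Run them in order, pausing after each for the largest delay below $T$. The makespan is at most $3T^2\le3\sqrt n\,T$.

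To apply this without knowing $T$, try every threshold that separates two delay values, as well as the two extreme thresholds, and keep the best schedule. □

## 7 Conclusions and further work

Spreading constraints and a random map to the line give a polylogarithmic ratio for scheduling without delays. Under ETH, no polynomial-time method gives even a subpolynomial ratio once the delays may take the values $0$, $c$ and $\infty$.

The exponent in Theorem 1(b) decreases slowly with the running time. We have not proved that one fixed exponent defeats all polynomial-time algorithms. By Lemma 1, such a bound would follow from a fixed polynomial hardness factor for the width of monotone formulas. We also leave open the case of delays in $\{0,c\}$ with $c$ finite, which is covered by neither theorem.
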